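# CONTINUOUS ITEM SCORES NEED ROUNDS TO GUARANTEE A GOOD SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work on agent memory argues that selection must be supervised on sets but can be deployed as a single top-$B$ ranking of $n$ facts. We show that the second half of this proposal has no worst-case guarantee. We give the selector the entire value function and allow it $t$ rounds of scoring facts and keeping the best. We require only that it be deterministic, use a fixed tie rule, and have scores continuous in the values. If $n^t<\binom nB$, some monotone value function in $[0,1]$ forces regret arbitrarily close to 1. For monotone submodular values and fixed $t\le B$, the best approximation ratio tends to exactly $t/B$ as $n$ grows, so one fully informed ranking guarantees no more than the add-one signal. For the same class with $n\ge B^2$, every fixed ratio above $1-1/e$ takes $\Theta(B)$ rounds, while $\mathrm{polylog}(n)$ rounds suffice for every fixed ratio below it.

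## 1 INTRODUCTION

A memory selector must turn what it knows into a set. The cheapest way is to give each fact a score and keep the top $B$. Anonymous (2027) proves that scores built from add-one and delete-one effects cannot identify the best set. That paper then proposes a score computed from the whole value function: the frequency $p^\star_i$ with which fact $i$ occurs in an optimal set. Ranking by $p^\star$ is exact when the optimum is unique and is offered as a heuristic otherwise. The paper concludes that better supervision removes the need for set-level deployment.

We ask whether any better score could make this conclusion a theorem. The indicator of one optimal set always works, but it jumps under arbitrarily small changes in value. Standard neural scorers are continuous in their inputs, and a regression function is continuous in the distribution of its labels. We show that continuity alone is an obstruction, and we measure how much set-conditioned rescoring removes it. All bounds are worst-case and concern deterministic selectors with continuous scores and a fixed tie rule.

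**One ranking cannot guarantee any value (Section 3).** For every $2\le B\le n-2$, a single ranking loses almost all the value of some monotone function. This is the range of the non-identification theorem of Anonymous (2027), but here nothing is hidden from the selector. For large $n$, even $B-1$ rounds fail, whereas $B$ rounds are exact.

**Under diminishing returns, each round buys one fact (Section 4).** For monotone submodular values and fixed $t\le B$, the optimal ratio tends to $t/B$ as $n\to\infty$. The proof constructs a submodular function that is small on an arbitrary short list of sets and large on average.

**On polynomial pools, the cost jumps at $1-1/e$ (Section 5).** For monotone submodular values and $B^2\le n\le B^{O(1)}$, a fixed positive ratio below $1-1/e$ takes between $\log^{1-o(1)}B$ and $\log^{2+o(1)}B$ rounds. A fixed ratio above it takes $\Theta(B)$.

## 2 PROBLEM AND DEFINITIONS

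The facts are $[n]$ and the budget is $B<n$. A *value function* is a monotone $V:2^{[n]}\to[0,1]$ with $V(\varnothing)=0$. It is *submodular* if

$$V(S+i)+V(S+j)\ge V(S)+V(S+i+j)\qquad(i\ne j,\ \ i,j\notin S).\tag{1}$$

Let $\mathcal M$ be the class of value functions and $\mathcal S$ the submodular ones. Both are convex, and we give them the sup norm. Write $\mathrm{OPT}_b(V)=\max_{|T|=b}V(T)$ and $\mathrm{OPT}=\mathrm{OPT}_B$. A *list* is a nonempty family of $B$-sets.

**Definition 1 (Continuous selector).** A *$t$-round selector* $A$ on $\mathcal K\in\{\mathcal M,\mathcal S\}$ keeps $B$ facts in at most $t$ batches. For each history $H$ of earlier batches it has a batch size $b_H\ge1$ and a continuous map $s_H$ from $\mathcal K$ to scores on the remaining facts. It keeps a batch of $b_H$ facts with maximum total score. Ties are resolved by a rule that depends only on $H$ and on the family of maximum-score batches, for example by index. The selector has *ratio* $\alpha$ if $V(A(V))\ge\alpha\,\mathrm{OPT}(V)$ for all $V\in\mathcal K$.

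Top-$B$ deployment is the case $t=1$. Every score may depend on all $2^n$ values, and computation is unrestricted.

We use two elementary facts about submodular functions.

**(F1) Sampling.** If $V\in\mathcal S$ and a random $S'\subseteq S$ contains each element of $S$ with probability at least $p$, then $\mathbb E V(S')\ge pV(S)$. To see this, write both values as sums of marginal gains in a fixed order. In particular $\mathrm{OPT}_b\ge(b/B)\,\mathrm{OPT}$ for $b\le B$.

**(F2) Truncation.** Suppose $U$ is monotone and satisfies (1) on sets of size at most $m$, and $U\ge M$ on sets of size $m$. Then $\min(U,M)$, extended by $M$ to larger sets, is monotone and submodular. For $|S|+2\le m$ this holds because $\min(\cdot,M)$ is concave and nondecreasing. For larger $S$, the three larger sets in (1) all have value $M$.

## 3 ONE RANKING CANNOT GUARANTEE ANY VALUE

**Example 1 (Two reasoning chains).** Take $n=4$, $B=2$, and

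$$V_\lambda(S)=\lambda\,\mathbf 1[\{1,3\}\subseteq S]+(1-\lambda)\,\mathbf 1[\{2,4\}\subseteq S],\qquad 0\le\lambda\le1.$$

Suppose a one-round selector that breaks ties by index always obtains positive value. The values of $\lambda$ at which $\{1,3\}$ has maximum score form a nonempty closed set, and likewise for $\{2,4\}$. These two sets cover $[0,1]$, so they meet. At a common point all four scores are equal, and the selector returns $\{1,2\}$, which has value zero.

Another tie rule, or a second round, would repair this example. Neither helps in general.

**Theorem 1 (Full regret).** *Suppose $n^t<\binom nB$. For every $t$-round selector $A$ on $\mathcal M$ and every $\eta>0$, some $V\in\mathcal M$ has $V(A(V))\le\eta$ and $\mathrm{OPT}(V)\ge1-\eta$. In contrast, for all $n$ and $B$ there is a $B$-round selector that is always optimal.*

For $t=1$ the hypothesis is exactly $2\le B\le n-2$. For $t=B-1$ it holds once $n>B!+\binom B2$. At $n\in\{50,100\}$ and $B=3$, the retrieval sizes used by Anonymous (2027), two rounds therefore do not suffice.

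The proof has two steps. We first show that a $t$-round selector can be tracked by continuous weights with small support.

**Lemma 1 (Rounds give short lists).** *Let the scores of a $t$-round selector $A$ be continuous functions on a metric space $X$, and let $\eta>0$. There are continuous weights $w_S:X\to[0,\infty)$, one per $B$-set, such that at every $p\in X$:*

1. *at least one and at most $n^t$ weights are positive;*
2. *if $w_S(p)>0$, then $A(p')=S$ for some $p'$ within distance $\eta$ of $p$.*

*Proof.* In a round with $m$ facts remaining and batch size $b$, the maximum-score batches are the vertices of a face of $\{x\in[0,1]^m:\sum_i x_i=b\}$. This face has dimension at most $n-1$. Color $p$ by the sequence of these dimensions, padded with zeros to length $t$. There are at most $n^t$ colors.

The output is locally constant on each color class $X_c$. Indeed, let $p'$ be close to $p$ and have the same color. By continuity, its first face is contained in the first face of $p$. The dimensions agree, so the faces are equal and the tie rule keeps the same batch. Repeat this in each round.

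Let $X_{c,S}=\{p\in X_c:A(p)=S\}$. With distance to the empty set taken as infinite, define

$$w_S(p)=\sum_c\Big(\min\{\eta,\ \mathrm{dist}(p,X_c\setminus X_{c,S})\}-\mathrm{dist}(p,X_{c,S})\Big)_+ .$$

For each $c$, a positive term requires $X_{c,S}$ to be strictly the nearest part of $X_c$, so at most one $S$ contributes. The term for the color and output of $p$ itself is positive by local constancy. Property 2 is immediate. □

The adversary now answers each list with a function that is bad for it, and a fixed point makes the list and the function agree.

**Lemma 2 (Defeating lists defeats selectors).** *Suppose each list $\mathcal L$ of size at most $n^t$ has a function $V_{\mathcal L}\in\mathcal K$ and a distribution $\pi_{\mathcal L}$ on $B$-sets such that*

$$V_{\mathcal L}(S)\le\beta\ \ \text{for }S\in\mathcal L,\qquad \mathbb E_{T\sim\pi_{\mathcal L}}V_{\mathcal L'}(T)\ge\gamma\ \ \text{for every list }\mathcal L'\subseteq\mathcal L.$$

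*Then for every $t$-round selector $A$ on $\mathcal K$ and every $\eta>0$, some $V\in\mathcal K$ has $V(A(V))\le\beta+\eta$ and $\mathrm{OPT}(V)\ge\gamma-\eta$.*

*Proof.* Let $X$ be the simplex of distributions over these lists, with the $\ell_1$ metric. Run $A$ on $V_p=\sum_{\mathcal L}p_{\mathcal L}V_{\mathcal L}$ and take the weights of Lemma 1. For $u$ uniform on $(0,1)$, let $g(p)$ be the law of the list

$$\{S:\ w_S(p)>u\max_{S'}w_{S'}(p)\}.$$

The map $g:X\to X$ is continuous, so Brouwer's theorem gives a point $p=g(p)$.

The lists in the support of $p$ are nested. Applying the second hypothesis to the largest gives $\mathrm{OPT}(V_p)\ge\gamma$. A set $S$ of maximum weight belongs to all of them, so $V_p(S)\le\beta$. Choose $p'$ within $\eta$ of $p$ with $A(V_{p'})=S$, and note that $\|V_{p'}-V_p\|_\infty\le\eta$. □

*Proof of Theorem 1.* Let $V_{\mathcal L}(S)=1$ if $S$ contains a $B$-set outside $\mathcal L$, and $0$ otherwise. Since $n^t<\binom nB$, some $B$-set lies outside $\mathcal L$. Let $\pi_{\mathcal L}$ be the point mass on it. Lemma 2 applies with $\beta=0$ and $\gamma=1$.

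For the positive statement, let $k\le B$ and give fact $i$, after the set $S$ has been kept, the continuous score

$$s(i\mid S)=\max\{V(T):S+i\subseteq T,\ |T|=k\}.\tag{2}$$

Keeping one top-scoring fact per round builds an optimal $k$-set in $k$ rounds, however ties are broken. Take $k=B$. □

A carefully balanced scorer can confine its failures to exact ties. For example, ranking once by (2) with $k=B$ is correct whenever the optimum is unique. Almost any perturbation destroys this balance.

**Proposition 1 (Failure is generically open).** *Add a constant offset vector to each score map $s_H$ of a selector. For Lebesgue-almost every choice of offsets, every neighborhood of every input $V$ contains a nonempty open set on which the new selector meets no tie at a cutoff and returns the same set as at $V$.*

*Proof.* Fix a complete history $H$. Let $m_H(V)$ be the minimum, over its rounds, of the lowest score in the batch minus the highest remaining score outside it. This function is continuous. Raising the offsets of each batch in its own round by $u$ raises $m_H$ by $u$.

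A real function on a separable metric space has only countably many local maximum values. By Fubini's theorem, for almost all offsets zero is not a local maximum value of any $m_H$. If the selector follows $H$ at $V$, then $m_H(V)\ge0$. Hence $m_H>0$ on an open subset of every neighborhood of $V$. □

The shifted selector still satisfies Definition 1. For almost all offsets, each of our lower bounds therefore holds on an open set of inputs, including inputs with a unique optimum.

**Remark (learned scores).** Lemma 2 uses continuity only in the mixture weights $p$. Our lower bounds thus extend to scores that depend continuously on a posterior over finitely many value functions, with $V$ the posterior mean. This covers the conditional expectation of any per-fact label, even a discontinuous one such as $p^\star$.

## 4 UNDER DIMINISHING RETURNS, EACH ROUND BUYS ONE FACT

The functions in Theorem 1 have strong complementarities. The need for rounds survives without them.

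**Theorem 2 (Exact limiting ratio).** *Fix $1\le t\le B$. As $n\to\infty$, the supremum of the ratios of $t$-round selectors on $\mathcal S$ tends to $t/B$.*

By Lemma 2, we need a submodular function that is small on an arbitrary list. Description length is a natural candidate. A member of the list can be named in $t\ln n$ nats, while a typical $B$-set takes about $B\ln n$. Kolmogorov complexity is submodular up to logarithmic errors (Hammer et al., 2000). We build a finite analogue by conditionally independent copying, a device used for entropy inequalities by Zhang & Yeung (1998). We then remove the errors by adding a concave function of cardinality, as in Chierichetti et al. (2020).

**Lemma 3 (A submodular description length).** *Let $|R|=N$ and $M=\ln\binom Nk\ge1$. Let $\mathcal L$ be a nonempty family of at most $L$ subsets of $R$. Some submodular value function $f$ on $R$ has mean at least $1-3/M$ over the $k$-subsets and satisfies*

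$$f(S)\le\frac{\ln L}{M}+C\,(|S|+1)\sqrt{\frac{\ln(2M)}{M}}\qquad(S\in\mathcal L),$$

*where $C$ is an absolute constant.*

*Proof.* **A code closed under copying.** Given a distribution $\nu$ on $2^R$, draw $X\sim\nu$ and delete a uniformly random element to obtain $Y$. Set $Y=\varnothing$ if $X=\varnothing$. Draw $X'$ as a conditionally independent copy of $X$ given $Y$. Let $\Phi(\nu)$ be the equal mixture of five laws: uniform on $\mathcal L$, uniform on $2^R$, the point mass at $\varnothing$, the law of $Y$, and the law of $X\cup X'$.

The map $\Phi$ is continuous on the compact convex set of distributions with all masses at least $2^{-N}/5$, and it preserves that set. Let $\nu$ be a fixed point. For $|S|=s$ and distinct $i,j\notin S$,

$$5\nu(S)\ge\Pr[Y=S]\ge\frac{\nu(S+i)}{s+1},$$

$$5\nu(S+i+j)\ge\frac{\nu(S+i)\,\nu(S+j)}{(s+1)^2\Pr[Y=S]}\ge\frac{\nu(S+i)\,\nu(S+j)}{5(s+1)^2\,\nu(S)}.$$

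So $K=-\ln\nu$ violates monotonicity and (1) at $S$ by at most $2\ln(5(s+1))$. Also $K\ge0$, $K(\varnothing)\le\ln5$, and $K\le\ln(5L)$ on $\mathcal L$.

**Removing the errors.** Put $\delta=2\ln(10M)$ and $m=\lceil\sqrt{2M/\delta}\,\rceil\le2M$. For $|S|\le m$ define

$$U(S)=K(S)+\delta\sum_{j=0}^{|S|-1}(m-j).$$

On this range the violations of $K$ are at most $\delta$. The added term has first differences at least $\delta$ and second differences $-\delta$. At size $m$ it is at least $\delta m^2/2\ge M$. By (F2), truncation at $M$ gives a monotone submodular function $W$ on $2^R$. Set $f=(W-W(\varnothing))/M$.

**The two bounds.** For $S\in\mathcal L$ we have $W(S)\le\ln(5L)+\delta m|S|$. This also holds for $|S|>m$, because $\delta m^2\ge M$. Since $\delta m/M=O(\sqrt{\ln(2M)/M})$, the upper bound follows.

For a uniform $k$-set $T$ we have $W(T)\ge\min(M,K(T))$, and

$$\mathbb E\,(M-K(T))_+\le\mathbb E\,e^{M-K(T)}=\sum_{|T|=k}\nu(T)\le1.$$

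Hence $\mathbb Ef(T)\ge1-(1+\ln5)/M$. □

*Proof of Theorem 2.* Apply Lemma 3 with $R=[n]$, $k=B$ and $L=n^t$, so that $M=(1-o(1))B\ln n$. With every $\pi_{\mathcal L}$ uniform on all $B$-sets, Lemma 2 applies with $\beta=t/B+o(1)$ and $\gamma=1-o(1)$.

Conversely, use (2) with $k=t$, and let the last batch fill the budget. The output contains an optimal $t$-set, so it has ratio $t/B$ by (F1). □

**Interpretation.** For $t=1$, the matching selector ranks by $V(\{i\})$, which is the add-one signal. In the large-pool limit, access to every subset value adds nothing to the worst-case ratio of a single continuous ranking. The error term above is small only when $n$ is exponential in a power of $B$, so we next treat smaller pools.

## 5 ON POLYNOMIAL POOLS, THE COST JUMPS AT $1-1/e$

Let $r_\alpha(n,B)$ be the fewest rounds in which a selector on $\mathcal S$ achieves ratio $\alpha$.

**Theorem 3 (Rounds for a fixed ratio).** *Let $B\ge2$ and $n\ge B^2$. With constants depending only on $\alpha$:*

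*(a) if $1-1/e<\alpha\le1$, then $r_\alpha=\Theta(B)$;*

*(b) if $0<\alpha<1-1/e$, then*

$$\Omega\Big(\min\Big\{B,\ \frac{\ln n}{\ln\ln n}\Big\}\Big)\ \le\ r_\alpha\ \le\ O\big(\min\{B,\ \ln n\,\ln B\,\ln\ln n\}\big).$$

The bounds in (b) do not match in general. They differ by a factor $O(\ln^3B)$, however large $n$ is.

We need three more lemmas. The first two are proved in Appendices A and B. Write $F_V(x)$ for the expected value of the random set that contains each $i$ independently with probability $x_i$.

**Lemma 4 (Many peaks).** *For each $0<\varepsilon<1/4$ there are $\zeta\in(0,1)$ and an integer $k$ such that the following holds for every family $\mathcal D$ of $B$-sets with pairwise intersections at most $\zeta B$. Every $B$-set meets fewer than $k$ members of $\mathcal D$ in more than $\varepsilon B$ elements. Moreover, some $V\in\mathcal S$ is at least $1-3\varepsilon$ on $\mathcal D$ and equals $1-1/e$ on each $B$-set that meets every member in at most $\varepsilon B$ elements.*

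**Lemma 5 (Short rounding lists).** *Let $0<\varepsilon\le1/10$ and let $b$ be an integer with $\varepsilon^{-2}\le b<n$. Each $x\in[0,1]^n$ with $\sum_ix_i\le b$ has a family $\mathcal L(x)$ of sets of size at most $b$, with $\ln|\mathcal L(x)|=O_\varepsilon(\ln^2n\,\ln b\,\ln\ln n)$, such that every $V\in\mathcal S$ satisfies*

$$\max_{S\in\mathcal L(x)}V(S)\ge F_V(x)-O(\varepsilon)\,\mathrm{OPT}_b(V).$$

The third is a converse to Lemma 1. It spends a few kept facts on writing down an index.

**Lemma 6 (Short lists give rounds).** *Let $t\le B$. Suppose continuous weights $w_S:\mathcal K\to[0,\infty)$ are indexed by sets of size at most $B-t+1$, and at most $L=\lfloor n/t\rfloor^{t-1}$ are positive at any input. Then some $t$-round selector returns a superset of a set of positive weight whenever one exists.*

*Proof.* Sort the weights in decreasing order and pad with zeros. For $j\le L$, let $\gamma_j$ be the gap between the $j$th and $(j+1)$th. The gaps are continuous and sum to the largest weight. Where $\gamma_j>0$, the family of the $j$ heaviest sets is locally constant. Let $S_j$ be its lexicographically first member. Then $\gamma_j\mathbf 1_{S_j}$, extended by zero, is continuous.

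Reserve $t-1$ disjoint groups of $\lfloor n/t\rfloor$ facts, and identify each $j\le L$ with a choice of one fact per group. Round $r<t$ keeps one fact. It scores a fact of group $r$ by the largest $\gamma_j$ consistent with that fact and those already kept, and gives other facts score zero. If some weight is positive, these rounds specify an index with $\gamma_j>0$. The last round keeps $B-t+1$ facts using the scores $\gamma_j\mathbf 1_{S_j}$. All other histories receive zero scores. □

*Proof of Theorem 3.* Theorem 1 gives $r_\alpha\le B$ throughout.

**Lower bound in (a).** Choose $\varepsilon$ with $(1-1/e)/(1-3\varepsilon)<\alpha$, and take $\zeta,k$ from Lemma 4. We may assume that $B$, and hence $n$, is large. A uniform $B$-set meets a fixed one in more than $\zeta B$ elements with probability at most $2^B(B/n)^{\zeta B}\le n^{-\zeta B/3}$. Greedy packing therefore gives a family $\mathcal C$ of at least $n^{\zeta B/3}$ sets with pairwise intersections at most $\zeta B$.

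Suppose $t\le\zeta B/3-1$. For a list $\mathcal L$ of size at most $n^t$, let $\mathcal D(\mathcal L)$ consist of the members of $\mathcal C$ that meet every set of $\mathcal L$ in at most $\varepsilon B$ elements. At most $kn^t<|\mathcal C|$ members are excluded, so $\mathcal D(\mathcal L)$ is nonempty. It only grows when $\mathcal L$ shrinks. Let $V_{\mathcal L}$ be its function from Lemma 4, and let $\pi_{\mathcal L}$ be uniform on it. Lemma 2, with $\beta=1-1/e$ and $\gamma=1-3\varepsilon$, rules out ratio $\alpha$.

**Lower bound in (b).** Let $k=\min\{B,\lfloor c\ln n/\ln\ln n\rfloor\}$ for a small constant $c$. We may assume $n$ is large. Draw a uniform subset $R$ of size $N=\lceil kn/B\rceil$. Given a list $\mathcal L$ of size at most $n^t$, apply Lemma 3 to $\{S\cap R:S\in\mathcal L\}$ to obtain $f_R$. Set $V_{\mathcal L}(S)=\mathbb E_Rf_R(S\cap R)$.

Here $\frac k2\ln n\le M\le k\ln n$, and $\mathbb E|S\cap R|\in[k,k+1]$ for every $B$-set $S$. Thus $V_{\mathcal L}\le2t/k+O(\sqrt c)$ on $\mathcal L$.

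For a uniform $B$-set $T$, the size $Y=|T\cap R|$ is hypergeometric, is independent of $R$, and has variance at most $k+1$. Hence

$$\mathbb E\min(1,Y/k)\ge1-\frac{\sqrt{k+1}}{2k}>0.29.$$

By (F1) and monotonicity, $\mathbb E_TV_{\mathcal L}(T)\ge0.29\,(1-3/M)\ge1/4$. Lemma 2 gives $\alpha\le8t/k+O(\sqrt c)$. For $c$ small enough, $t\ge\alpha k/16$.

**Upper bound in (b).** Fix a small $\varepsilon$ and let $b=\lceil(1-\varepsilon)B\rceil$. We may assume $b\ge\varepsilon^{-2}$, since otherwise $B=O(1)$. For $V\ne0$, draw a $b$-set $T$ with probability proportional to $(V(T)-(1-\varepsilon)\mathrm{OPT}_b(V))_+$. Its marginal vector $x$ is a continuous version of $p^\star$. The correlation gap theorem states that $F_V(x)\ge(1-1/e)\,\mathbb EV(T)$ for every $V\in\mathcal S$ and every random set $T$ with marginals $x$ (Calinescu et al., 2007; Agrawal et al., 2010).

Let $Q=\lceil2n/\varepsilon\rceil$. Draw one uniform $u\in[0,1)$ and put $\hat x_i=\lfloor Qx_i-u\rfloor_+/Q$. The vector $\hat x$ takes at most $n+1$ values, with probabilities continuous in $x$. Also $\hat x\le x$ and $\|x-\hat x\|_1\le\varepsilon$, so $F_V(\hat x)\ge F_V(x)-\varepsilon\,\mathrm{OPT}_b(V)$. Define

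$$w_S(V)=\Pr_u[S\in\mathcal L(\hat x)]\cdot\big(V(S)-\alpha\,\mathrm{OPT}(V)\big)_+,\qquad w_S(0)=0.$$

These weights are continuous. By Lemma 5 and (F1), each $\mathcal L(\hat x)$ contains a set of value at least $(1-1/e-O(\varepsilon))\,\mathrm{OPT}(V)$. For small $\varepsilon$, some weight is therefore positive whenever $V\ne0$.

At most $L=(n+1)\max_x|\mathcal L(x)|$ weights are positive. Let $t=1+\lceil3\ln L/\ln n\rceil=O(\ln n\,\ln B\,\ln\ln n)$. If $t\le\varepsilon B$, then $\lfloor n/t\rfloor\ge n^{1/3}$ and $b\le B-t+1$, so Lemma 6 applies. Otherwise the exact selector uses $B<t/\varepsilon$ rounds. □

## 6 RELATED WORK

Earlier limits on item-wise selection restrict information or impose symmetry. Anonymous (2027) allows only add-one and delete-one values. Downie et al. (2022) prove a $k/B$ barrier for submodular maximization from values of sets of size at most $k$. Bai & Zhi (2026) analyze symmetric valuations of a coverage objective. Adaptive complexity counts rounds of oracle queries (Balkanski & Singer, 2018). Our selectors know every value and need no symmetry, and we count rounds of commitment.

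Topological lower bounds on branching were developed by Smale (1987), and discontinuity in neural set prediction is discussed by Zhang et al. (2020). Lemma 2 follows the fixed-point approach to list replicability (Chase et al., 2023; Dixon et al., 2023; Blondal et al., 2026). Lemmas 1 and 6 connect list size to rounds of ranking.

Balcan & Harvey (2011) construct matroids with low rank on a family of sets that satisfies an expansion condition. Lemma 3 allows every family, as it must, because the selector chooses the list. In exchange it needs a larger pool and does not give a matroid. The gap $1-1/e$ for a single hidden peak is classical (Nemhauser & Wolsey, 1978). Dobzinski & Vondrák (2012) introduced functions with exponentially many peaks, obtaining gap $3/4$ under a cardinality budget from disjoint peak regions. Lemma 4 reaches $1-1/e$ by letting the regions overlap.

Universal set families for submodular functions are studied by Chekuri et al. (2026) and Adamczyk et al. (2026). The method of Lemma 5, which combines nearly orthogonal vectors, Gaussian comparison and a grid, appears in the latter paper for hyperplane rounding. We carry it out for arbitrary marginals under a budget.

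## 7 CONCLUSION

Set-level supervision does not by itself give a continuous, deterministic ranking a worst-case guarantee. For a fixed budget and large pools, monotone values require all $B$ rounds, and submodular values yield a $1/B$ fraction of the optimum per round. These bounds are consistent with the small regret of $p^\star$ measured on MuSiQue. They do not cover randomized selection, and our upper bounds ignore computation. The gap in Theorem 3(b) and the case $\alpha=1-1/e$ remain open.

## REFERENCES

M. Adamczyk, R. Ueltzen, and J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. In *SODA*, 2010.

Anonymous. The unit of memory supervision is the set. Under review at *ICLR*, 2027.

Y. Bai and W. Zhi. When does data value reduce to class balance? A coverage view of per-point data valuation. arXiv:2610.34801, 2026.

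M.-F. Balcan and N. Harvey. Learning submodular functions. In *STOC*, 2011.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148, 2026.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. In *FOCS*, 2023.

C. Chekuri, R. Ueltzen, and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

F. Chierichetti, A. Dasgupta, and R. Kumar. On additive approximate submodularity. arXiv:2010.02912, 2020.

P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. In *NeurIPS*, 2023.

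S. Dobzinski and J. Vondrák. On the hardness of welfare maximization in combinatorial auctions with submodular valuations. arXiv:1202.2792, 2012.

A. Downie, B. Gharesifard, and S. L. Smith. Submodular maximization with limited function access. arXiv:2201.00724, 2022.

D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences*, 60(2), 2000.

J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel Journal of Mathematics*, 55, 1986.

G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3(2), 1987.

Y. Zhang, J. Hare, and A. Prügel-Bennett. FSPool: Learning set representations with featurewise sort pooling. In *ICLR*, 2020.

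Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4), 1998.

## A MANY PEAKS: PROOF OF LEMMA 4

**Few peaks are active at once.** Let $c=\lceil\ln(1/\varepsilon)\rceil$, $k=\lceil2(c+1)/\varepsilon\rceil$, and $\zeta\le1/k^2$. For $x\in[0,1]^n$ write

$$y=\frac1B\sum_ix_i,\qquad y_T=\frac1B\sum_{i\in T}x_i.$$

We work in the region $y\le c$. Call $T\in\mathcal D$ *active* if $y_T>\varepsilon/2$. Fewer than $k$ sets are active, since $k$ active sets would give $y>k\varepsilon/2-\binom k2\zeta>c$. This proves the first assertion.

**Construction.** Choose a smooth nonincreasing $a:\mathbb R\to[0,1]$ that equals $1$ up to $\varepsilon/2$ and $0$ from $\varepsilon$ on. Choose a smooth $\psi$ on $[0,1]$ that vanishes on $[0,\varepsilon]$ and has $0\le\psi'\le1-\varepsilon$, with $\psi'=1-\varepsilon$ on $[2\varepsilon,1]$. Define $\phi$ by $\phi(0)=0$ and $1+\phi'=1/(1-\psi)$. Then $\phi$ vanishes on $[0,\varepsilon]$ and $\phi'\ge0$. Since $\psi(z)\ge z-3\varepsilon$,

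$$0\le\phi''\le(1-\varepsilon)(1+\phi')^2,\qquad 1+\phi(1)\ge\ln\frac1{3\varepsilon}.\tag{3}$$

Discount a fact's contribution to $T$ when it also lies in another active set:

$$\beta_{iT}=\mathbf 1[i\in T]\prod_{T'\in\mathcal D\setminus\{T\}:\ i\in T'}a(y_{T'}),\qquad z_T=\frac1B\sum_ix_i\beta_{iT},\qquad G=y+\sum_{T\in\mathcal D}\phi(z_T).$$

**Submodularity.** Write $D_i=B\,\partial/\partial x_i$. The first and second $D$-derivatives of $\beta_{lT}$ are $O_\varepsilon(1)$. They vanish unless $l\in T$ lies in another active set, which holds for at most $k\zeta B$ indices $l$. The first derivatives are nonpositive. Hence

$$D_iz_T=\beta_{iT}+O_\varepsilon(\zeta),\qquad D_iD_jz_T=D_j\beta_{iT}+D_i\beta_{jT}+O_\varepsilon(\zeta)\le O_\varepsilon(\zeta).$$

Only sets with $z_T>\varepsilon$ contribute to the derivatives of $G$. These have $y_T>\varepsilon$, so they are active and $a(y_T)=0$. For each $i$, at most one of them therefore has $\beta_{iT}>0$.

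Put $u_i=1+\sum_T\phi'(z_T)\beta_{iT}$. Then $1\le u_i\le O_\varepsilon(1)$ and $(1+\phi'(z_T))\beta_{iT}\le u_i$. We have $D_iG=u_i+O_\varepsilon(\zeta)$, and by (3),

$$D_iD_jG\le\sum_T\phi''(z_T)\beta_{iT}\beta_{jT}+O_\varepsilon(\zeta)\le(1-\varepsilon)u_iu_j+O_\varepsilon(\zeta).$$

For $\zeta$ small enough, $D_iG>0$ and $D_iD_jG\le D_iG\,D_jG$. Thus $1-e^{-G}$ is increasing and has nonpositive mixed partial derivatives. It therefore satisfies (1) on sets of size at most $cB$. Since $G\ge y$, fact (F2) shows that

$$V(S)=1-\exp\big(-\min\{G(\mathbf 1_S),c\}\big)$$

lies in $\mathcal S$.

**Values.** At $T\in\mathcal D$ no other set is active, so $z_T=1$ and (3) gives $V(T)\ge1-3\varepsilon$. At a $B$-set with all $y_T\le\varepsilon$ we have $G=1$, so the value is $1-1/e$. □

## B SHORT ROUNDING LISTS: PROOF OF LEMMA 5

We use two Gaussian inequalities.

- *Comparison* (Kahane, 1986). Let $g,h$ be centered Gaussian vectors with equal coordinate variances, and let $f$ be smooth and bounded with bounded derivatives. If $(\mathbb Eg_ig_j-\mathbb Eh_ih_j)\,\partial_i\partial_jf\ge0$ everywhere for all $i\ne j$, then $\mathbb Ef(g)\ge\mathbb Ef(h)$.
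- *Hypercontractivity* (O'Donnell, 2014). For standard Gaussians $\xi,\xi'$ with correlation $r\ge0$, we have $\mathbb E f_1(\xi)f_2(\xi')\le\|f_1\|_{1+r}\|f_2\|_{1+r}$.

**Setup.** Write $\Lambda=\mathrm{OPT}_b(V)$. By (F1), $V(S)\le\Lambda(1+|S|/b)$, so $F_V(x)\le2\Lambda$. Replace each $x_i$ by $(1-\varepsilon)x_i+\varepsilon/n$. This keeps $\sum_ix_i\le b$ and, by (F1), costs at most $2\varepsilon\Lambda$. Put

$$\ell=\ln(n/\varepsilon),\qquad\rho=\varepsilon^2/\ell,\qquad d=\big\lceil2\rho^{-2}\big(2+\ln(b^2/\varepsilon)\big)\big\rceil.$$

Let $\tau_i\le\sqrt{2\ell}$ be the threshold that a standard Gaussian exceeds with probability $x_i$. Let $P_{ij}(r)$ be the probability that two $r$-correlated standard Gaussians exceed $\tau_i$ and $\tau_j$. It is nondecreasing in $r$. Hypercontractivity gives

$$P_{ij}(r)\le(x_ix_j)^{1/(1+r)}\le x_ix_je^{2\ell r}\qquad(r\ge0).\tag{4}$$

**Nearly orthogonal vectors.** Draw independent uniform $v_i\in\{\pm d^{-1/2}\}^d$ and let $r_{ij}=\langle v_i,v_j\rangle$. For $i\ne j$ we have $\mathbb Ee^{\lambda r_{ij}}\le e^{\lambda^2/(2d)}$. Since $d\rho\ge2\ell$,

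$$\mathbb E\big[\mathbf 1[r_{ij}>\rho]\,e^{2\ell r_{ij}}\big]\le e^{2\ell\rho}\,\mathbb Ee^{d\rho(r_{ij}-\rho)}\le e^{2\ell\rho-d\rho^2/2}\le\varepsilon/b^2.$$

We can therefore fix vectors, independently of $V$, with

$$\sum_{i\ne j}\big(P_{ij}(r_{ij})-P_{ij}(\rho)\big)_+\le\varepsilon.\tag{5}$$

**Value and size.** Let $g_i=\langle v_i,\theta\rangle$ for a standard Gaussian $\theta\in\mathbb R^d$. Let $h_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i$ for independent standard Gaussians $Z,Z_1,\dots,Z_n$. Set $X=\{i:g_i>\tau_i\}$ and $Y=\{i:h_i>\tau_i\}$.

The second differences of $V$ lie in $[-\Lambda,0]$. So those of

$$V(S)+\Lambda\,\big|\{\{i,j\}\subseteq S:\ i\ne j,\ r_{ij}>\rho\}\big|$$

are nonnegative when $r_{ij}>\rho$ and nonpositive otherwise. Apply comparison to the multilinear extension of this function, composed with smooth increasing approximations of the threshold indicators. In the limit, (5) gives $\mathbb EV(X)\ge\mathbb EV(Y)-\varepsilon\Lambda$.

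Given $Z$, the set $Y$ has independent coordinates with some probabilities $y_i$. They satisfy $\mathbb Ey_i=x_i$ and $\mathbb Ey_i^2=P_{ii}(\rho)\le(1+4\varepsilon^2)x_i^2$. Hence $\mathbb E\min(x_i,y_i)\ge(1-\varepsilon)x_i$.

Let $m_i\ge0$ be the expected marginal gain of $i$ over an independent $x$-sample of the earlier facts. Then $F_V(x)=\sum_ix_im_i$, and monotonicity and submodularity give $F_V(y)\ge\sum_i\min(x_i,y_i)\,m_i$. Thus $\mathbb EV(Y)\ge(1-\varepsilon)F_V(x)$.

Finally, $\mathbb E|X|\le b$, and (4) and (5) give $\mathrm{Var}\,|X|\le b+4\varepsilon^2b^2+\varepsilon\le6\varepsilon^2b^2$. So $\mathbb E(|X|-b)_+=O(\varepsilon b)$.

**Discretization.** Let $\kappa=\varepsilon/\sqrt\ell$. Round the coordinates of $\theta$ independently and without bias to adjacent multiples of $\varepsilon\kappa$, obtaining $\hat\theta$. Set

$$\hat X=\{i:\langle v_i,\hat\theta\rangle>\tau_i-\kappa\}.$$

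Given $\theta$, Hoeffding's inequality bounds each tail of $\langle v_i,\hat\theta-\theta\rangle$ at distance $u$ by $e^{-2u^2/(\varepsilon\kappa)^2}$. Each element of $X$ therefore lies in $\hat X$ with probability at least $1-\varepsilon$. By (F1), $\mathbb EV(\hat X)\ge(1-\varepsilon)\mathbb EV(X)$.

If $g_i=\tau_i-u$ with $u\ge0$, then $i\in\hat X$ with probability at most $e^{2-u/\kappa}$. The Gaussian density $\varphi$ satisfies $\varphi(\tau_i-u)\le\varphi(\tau_i)e^{u\sqrt{2\ell}}$, and the Mills ratio bound gives $\varphi(\tau_i)\le(1+\sqrt{2\ell})x_i$. Integrating over $u$,

$$\Pr[i\in\hat X\setminus X]\le\frac{e^2(1+\sqrt{2\ell})\,x_i}{1/\kappa-\sqrt{2\ell}}=O(\varepsilon)\,x_i.$$

Hence $\mathbb E(|\hat X|-b)_+=O(\varepsilon b)$.

**The family.** If $|\hat X|\le b$, keep it whole. Otherwise replace it by all its cyclic intervals of $b$ elements. The best interval has value at most $\Lambda$, and at least $V(\hat X)\,b/|\hat X|$ by (F1). The loss is therefore at most $\Lambda(|\hat X|-b)/b$, which is $O(\varepsilon\Lambda)$ in expectation.

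Let $\mathcal L(x)$ contain all sets that arise this way with $\|\theta\|^2\le d/\varepsilon$. The excluded event has probability at most $\varepsilon$ and costs at most $\varepsilon\Lambda$. Together these estimates give the claimed value. A volume bound leaves $(O(\varepsilon^{-3/2}/\kappa))^d$ possible grid points, each producing at most $n$ sets. Thus

$$\ln|\mathcal L(x)|\le\ln n+O_\varepsilon(d\ln\ell)=O_\varepsilon(\ln^2n\,\ln b\,\ln\ln n).\qquad\square$$
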